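# EXACT REGRET TRANSFER: LOG LOSS CONTROLS CONFORMAL SET SIZE AT THE SCALE OF THE ORACLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A predictor trained with a proper loss can be thresholded to give prediction sets with miscoverage $\alpha$. For $K$ classes, recent work bounds the excess expected size of these sets by $K\alpha^{-1}\sqrt{2\mathsf{Reg}_{\mathsf{log}}}$ and by $K^{3/2}\alpha^{-1}\sqrt{\mathsf{Reg}_{\mathsf{Brier}}}$, where $\mathsf{Reg}$ is excess loss. We find the exact trade-off for both losses. For log loss, the worst-case excess size is $K\sqrt{1-e^{-\mathsf{Reg}_{\mathsf{log}}/\alpha}}$, to within three labels when $\alpha\le1/3$. When the oracle size $s^\star$ is small, the leading factor improves from $K/\alpha$ to $\sqrt{Ks^\star/\alpha}$. We then remove $K$ altogether and replace it with the growth of the oracle size between miscoverage $\alpha$ and $\alpha/2$. This bound covers infinite and continuous label spaces, with no margin or smoothness assumption. The exact trade-off also holds under misspecification, given local optimality. Finally, we show that empirical log loss minimization attains the minimax rate for set size over finite realizable classes, while empirical Brier loss minimization can be worse by a factor of order $\sqrt{K/\alpha}$.

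## 1 INTRODUCTION

Conformal prediction attaches a coverage guarantee to any fitted model (Vovk et al., 2022). The quality of the model shows in the size of the resulting sets. At a given marginal coverage, the smallest sets are level sets of the true conditional probability $p^\star$ (Vovk et al., 2016; Sadinle et al., 2019). A common practice is therefore to fit a predictor $q$ with a proper loss and threshold it.

Anonymous (2027) recently justified this practice without distributional assumptions. Let $\mathsf{SSR}_\alpha(q)$ be the expected size of the sets built from $q$ at miscoverage $\alpha$, minus the oracle size $s^\star=\mathsf{size}^\star_\alpha$. Their main theorem is $\mathsf{SSR}_\alpha(q)\le K\alpha^{-1}\|q-p^\star\|_1$, from which they deduce

$$\mathsf{SSR}_\alpha(q)\le\frac K\alpha\sqrt{2\mathsf{Reg}_{\mathsf{log}}(q)},\qquad \mathsf{SSR}_\alpha(q)\le\frac{K^{3/2}}\alpha\sqrt{\mathsf{Reg}_{\mathsf{Brier}}(q)}.\tag{1}$$

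These bounds are weakest when labels are numerous and the coverage target is high. They do not improve when the oracle needs only a few labels, and they do not apply to regression. This leads to the following question.

*Exactly how much set size can a given excess loss cost, and must the answer depend on the number of labels?*

**The exact trade-off.** Theorem 1 gives closed-form lower bounds on the excess log loss and Brier loss of a predictor with a given set size. Explicit examples attain them in the limit. Two consequences are

$$\sqrt{\mathsf{size}_\alpha(q)}\le\sqrt{s^\star}+\sqrt{\frac{K\,\mathsf{Reg}_{\mathsf{log}}(q)}\alpha},\qquad \sqrt{\mathsf{size}_\alpha(q)}\le\sqrt{s^\star}+\frac K\alpha\sqrt{\mathsf{Reg}_{\mathsf{Brier}}(q)}.\tag{2}$$

After squaring, the leading factors $K/\alpha$ and $K^{3/2}/\alpha$ in (1) become $\sqrt{Ks^\star/\alpha}$ and $K\sqrt{s^\star}/\alpha$, up to constants. For example, if $s^\star=O(1)$, then (1) certifies sets of size $O(1)$ at log loss regret $\alpha^2/K^2$. The bound (2) does so at regret $\alpha/K$. Theorem 1 also improves both bounds in (1) on every instance (Corollary 1).

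**A bound without the number of labels.** Let $W_\alpha=\mathsf{size}^\star_{\alpha/2}-\mathsf{size}^\star_\alpha$ be the extra size that the oracle needs to halve its miscoverage. On any label space, Theorem 2 gives

$$\sqrt{\mathsf{size}_\alpha(q)}\le\sqrt{s^\star}+2\sqrt{\frac{W_\alpha\,\mathsf{Reg}_{\mathsf{log}}(q)}\alpha}\qquad\text{whenever }\mathsf{Reg}_{\mathsf{log}}(q)\le\frac\alpha2.\tag{3}$$

The quantity $W_\alpha$ is at most $K$, and it is finite even when $K=\infty$. The theorem also treats Brier loss and Hellinger distance. Appendix B.4 extends it to split conformal prediction.

**Relation to prior work.** The bounds (1) are the strongest assumption-free transfers that we know of. Their $\ell_1$ and Brier forms have the optimal order in $K$ and $\alpha$, as Anonymous (2027) show on an example with $s^\star\approx K/4$. Our gains come from keeping track of $s^\star$ and from bypassing the $\ell_1$ distance. That distance ignores the heavy penalty that log loss puts on errors in small probabilities. We keep the threshold comparison from their proof and use it to construct a post-processing of $q$ that lowers the loss by exactly the amount needed. Appendix A discusses other related work.

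**Misspecification and learning rates.** The post-processing can be built from any competing set predictor. The same trade-off therefore holds against a benchmark class when $q$ is only locally optimal (Section 4). In Section 5 we show that the difference between the two bounds in (2) appears in actual learning rates.

## 2 PRELIMINARIES

**Notation.** Let $(X,Y)\sim D$ on $\mathcal X\times\mathcal Y$. Size is measured by a $\sigma$-finite measure $\nu$ on $\mathcal Y$, and $K=\nu(\mathcal Y)$. By *classification* we mean $\mathcal Y=[K]$ with counting measure. All integrals $\int$ are with respect to $\mu=D_{\mathcal X}\otimes\nu$. A *predictor* $q(x,y)$ is a conditional probability density with respect to $\nu$. We assume that $Y$ given $X$ has such a density, written $p=p^\star$.

**Loss minimization.** Define

$$\mathsf{Reg}_{\mathsf{log}}(q)=\int p\log\frac pq,\qquad \mathsf{Reg}_{\mathsf{Brier}}(q)=\int(p-q)^2,\qquad \mathsf H^2(q)=\int(\sqrt p-\sqrt q)^2.$$

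In classification, the first two are the excess risks $R_\ell(q)-R_\ell(p)$ for

$$R_{\mathsf{log}}(q)=-\mathbb E\log q(X,Y),\qquad R_{\mathsf{Brier}}(q)=\mathbb E\|q(X,\cdot)-e_Y\|_2^2.$$

The squared Hellinger distance satisfies $\mathsf H^2\le\mathsf{Reg}_{\mathsf{log}}$.

**Conformal prediction.** We describe a randomized set predictor by its inclusion probabilities $h:\mathcal X\times\mathcal Y\to[0,1]$, and call $h$ a *rule*. Its expected size is $\mathsf{size}(h)=\int h$ and its miscoverage is $\mathsf{mis}(h)=\int p(1-h)$. For $\alpha\in(0,1)$, the population-calibrated rule of $q$ is

$$h_q=\mathbb I(q>\tau)+\rho\,\mathbb I(q=\tau),$$

with $\tau\ge0$ and $\rho\in[0,1]$ chosen so that $\mathsf{mis}(h_q)=\alpha$. If there are several choices, our results hold for each of them. Write $\mathsf{size}_\alpha(q)=\mathsf{size}(h_q)$.

**Set size regret.** Let

$$\mathsf{size}^\star_\alpha=\inf\{\mathsf{size}(h):\mathsf{mis}(h)\le\alpha\},\qquad \mathsf{SSR}_\alpha(q)=\mathsf{size}_\alpha(q)-\mathsf{size}^\star_\alpha.$$

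By the Neyman–Pearson lemma, the infimum is attained by $h_\star=h_p$ (see Sadinle et al., 2019). Its threshold $\tau_\star$ is positive, so $0<\mathsf{size}^\star_\alpha\le1/\tau_\star<\infty$. At $\alpha=0$ the oracle rule is $\mathbb I(p>0)$. The oracle rules are nested almost everywhere. The function $\alpha\mapsto\mathsf{size}^\star_\alpha$ is nonincreasing, and it is convex because rules can be mixed.

## 3 LOSS REGRET BOUNDS SET SIZE AT THE ORACLE'S SCALE

### 3.1 The exact trade-off in classification

For $0\le o\le t<s<K$, define

$$\Lambda^{\mathsf{log}}_o(t,s)=2\log\frac{K-o}{\sqrt{(s-o)(t-o)}+\sqrt{(K-s)(K-t)}},$$

$$\Lambda^{\mathsf{Brier}}_o(t,s)=\frac{(s-t)^2}{(s+t-2o)(K-s)(K-t)}.$$

Here $s$ and $t$ are the sizes of two rules, and $o$ is a lower bound on their overlap. The choice $o=0$ is always allowed. For this choice, $\Lambda^{\mathsf{log}}_0$ is the Rényi divergence of order $1/2$ between Bernoulli distributions with means $s/K$ and $t/K$.

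**Theorem 1** (Exact regret transfer). *In classification, let $q$ be a predictor and $\alpha\in(0,1)$. Suppose that $s=\mathsf{size}_\alpha(q)$ exceeds $s^\star=\mathsf{size}^\star_\alpha$. Then for every $0\le o\le\int h_qh_\star$,*

$$\mathsf{Reg}_{\mathsf{log}}(q)\ge\alpha\,\Lambda^{\mathsf{log}}_o(s^\star,s),\qquad \mathsf{Reg}_{\mathsf{Brier}}(q)\ge\alpha^2\Lambda^{\mathsf{Brier}}_o(s^\star,s).$$

Taking $o=0$ and solving for $s$ gives the following bounds.

**Corollary 1.** *In classification, every $q$ and $\alpha\in(0,1)$ satisfy (2), as well as*

$$\mathsf{SSR}_\alpha(q)\le K\sqrt{1-e^{-\mathsf{Reg}_{\mathsf{log}}(q)/\alpha}},\qquad \mathsf{SSR}_\alpha(q)\le\frac{(2K/3)^{3/2}}\alpha\sqrt{\mathsf{Reg}_{\mathsf{Brier}}(q)}.\tag{4}$$

The proofs are in Appendix B.1. Appendix B.3 gives examples that attain both inequalities of Theorem 1 in the limit, at fixed finite $K$. For every $\alpha\le1/3$, they show that the first bound in (4) is within three labels of the worst case at every regret level. They also show that the constant $(2/3)^{3/2}$ in the second bound is optimal.

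### 3.2 General label spaces

The factor $K$ in (2) cannot be replaced by a function of $s^\star$ alone (Appendix B.3). It is enough, however, to know the oracle size at one more level.

**Theorem 2** (Dimension-free regret transfer). *On any label space, let $q$ be a predictor and $0\le\beta<\alpha<1$. Put*

$$\gamma=\alpha-\beta,\qquad W=\mathsf{size}^\star_\beta-\mathsf{size}^\star_\alpha,\qquad \Gamma=\Big(\sqrt{\mathsf{size}_\alpha(q)}-\sqrt{\mathsf{size}^\star_\alpha}\Big)^2.$$

*Assume $W<\infty$, which is automatic if $\beta>0$. Then:*

*(a) $\Gamma\le W\big(e^{\mathsf{Reg}_{\mathsf{log}}(q)/\gamma}-1\big)$.*

*(b) If $\mathsf H^2(q)<\gamma$, then $\Gamma\le\dfrac{2W\,\mathsf H^2(q)}{\gamma-\mathsf H^2(q)}$.*

*(c) If $W\,\mathsf{Reg}_{\mathsf{Brier}}(q)<\gamma^2$, then $\Gamma\le\dfrac{W^2\,\mathsf{Reg}_{\mathsf{Brier}}(q)}{\gamma^2-W\,\mathsf{Reg}_{\mathsf{Brier}}(q)}$.*

The predictor and the oracle are compared at the same level $\alpha$. The level $\beta$ appears only in the bound and can be optimized. Taking $\beta=\alpha/2$ in (a) and using $e^z-1\le2z$ on $[0,1]$ gives (3). We prove Theorem 2 in Appendix B.2. Appendix B.3 shows that (a) is attained in the limit on an open set of parameters.

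## 4 LOCAL OPTIMALITY GIVES THE SAME TRADE-OFF

A misspecified model may have large loss regret and still be hard to improve by post-processing. This notion of local optimality is due to Błasiok et al. (2023; 2024), and Anonymous (2027) applied it to set size. In classification, given a competing rule $h'$ and $a,b\ge0$, define

$$q^{\mathsf{log}}_{a,b}\propto q\exp(-ah_q+bh'),\qquad q^{\mathsf{Brier}}_{a,b}=\Pi(q-ah_q+bh').$$

The normalization and the Euclidean projection $\Pi$ onto the simplex are applied at each $x$. Statements about log loss in this section assume $R_{\mathsf{log}}(q)<\infty$.

**Theorem 3.** *Let $\ell\in\{\mathsf{log},\mathsf{Brier}\}$, and let $\mathcal H$ be a nonempty class of rules with miscoverage at most $\alpha$. Suppose that*

$$R_\ell(q)-R_\ell(q^\ell_{a,b})\le\varepsilon\qquad\text{for all }h'\in\mathcal H\text{ and }a,b\ge0.$$

*Then the bounds for $\ell$ in (2) and (4) hold with $\mathsf{Reg}_\ell(q)$ replaced by $\varepsilon$, and with the oracle size replaced by $\mathsf{size}_{\mathcal H}=\inf_{h'\in\mathcal H}\mathsf{size}(h')$.*

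Anonymous (2027, Corollary 3) assume less, since they use only post-processings with $a=0$ or $b=0$. That hypothesis already gives the better dependence on $\alpha$.

**Corollary 2.** *Suppose that the log loss hypothesis of Theorem 3 holds whenever $ab=0$. Then*

$$\mathsf{size}_\alpha(q)-\mathsf{size}_{\mathcal H}\le(K-\mathsf{size}_{\mathcal H})\frac{2\omega}{1+\omega},\qquad \omega=\sqrt{1-e^{-2\varepsilon/\alpha}}.$$

The earlier bound has this form with $\omega_0=\min\{1,\sqrt{\varepsilon/2}/\alpha\}$ in place of $\omega$. Whenever it is nontrivial, $\omega\le2\sqrt\alpha\,\omega_0$. Both results are proved in Appendix C.

## 5 LOG LOSS IS MINIMAX OPTIMAL AND BRIER LOSS IS NOT

Regrets under different losses are on different scales, so (2) alone does not rank the losses. We therefore compare them on $N$ i.i.d. training examples.

Our lower bound allows two kinds of *procedure*, either of which may be randomized. The first learns an arbitrary real-valued score, which is then thresholded at exact population miscoverage $\alpha$. The second outputs a rule $\hat h$ with $\mathbb E\,\mathsf{mis}(\hat h)\le\alpha$ under every distribution in the model. Methods that train directly for set size, such as ConfTr (Stutz et al., 2022), are included.

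**Theorem 4.** *Consider classification.*

*(a) Let $\mathcal F$ be a finite class containing $p^\star$, and let $\hat q$ minimize the empirical log loss over $\mathcal F$. Then*

$$\mathbb E\,\mathsf{SSR}_\alpha(\hat q)\le2\sqrt{\mathsf{size}^\star_\alpha\,G}+G,\qquad G=\frac{8K\log(e|\mathcal F|)}{\alpha N}.$$

*For the remaining parts, let $\alpha\le1/4$, let $k,m\ge1$ be integers, and let $K\ge3k+2$.*

*(b) For every $N$ there are a marginal $D_{\mathcal X}$ and a class of $2^m$ predictors, each with oracle size $k+2$, with the following property. Under some member of the class, any given procedure has expected excess size at least*

$$\frac1{22}\min\Big\{k,\sqrt{\frac{kKm}{\alpha N}}\Big\}.$$

*(c) There are universal constants $c_0,N_0>0$ such that the following holds for $N\ge N_0$. For some $D$ with oracle size $k+2$ and some two-element class containing $p^\star$, every empirical Brier loss minimizer $\hat q$ satisfies*

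$$\mathbb E\,\mathsf{SSR}_\alpha(\hat q)\ge c_0\min\Big\{k,\frac K\alpha\sqrt{\frac kN}\Big\}.$$

For $N\ge Km/(\alpha k)$, parts (a) and (b) match up to a universal constant, jointly in all five parameters. We do not claim a match for smaller $N$. For $N\ge\max\{N_0,K^2/(\alpha^2k)\}$, parts (a) and (c) separate the two losses on the same problem by a factor of order $\sqrt{K/\alpha}$. The proof is in Appendix D.

## REFERENCES

Anonymous. Conformal elicitation: Loss minimization controls set size regret. Under review at *ICLR*, 2027.

J. Błasiok, P. Gopalan, L. Hu, and P. Nakkiran. When does optimizing a proper loss yield calibration? In *NeurIPS*, 2023.

J. Błasiok, P. Gopalan, L. Hu, A. T. Kalai, and P. Nakkiran. Loss minimization yields multicalibration for large neural networks. In *ITCS*, 2024.

J. Bretagnolle and C. Huber. Estimation des densités: risque minimax. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 47, 1979.

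S. Clémençon and A. Thomas. Mass volume curves and anomaly ranking. *Electronic Journal of Statistics*, 12, 2018.

A. H. C. Correia, F. V. Massoli, C. Louizos, and A. Behboodi. An information theoretic perspective on conformal prediction. arXiv:2405.02140, 2024.

D. J. Foster and A. Krishnamurthy. Efficient first-order contextual bandits: Prediction, allocation, and triangular discrimination. In *NeurIPS*, 2021.

J. Lei, J. Robins, and L. Wasserman. Distribution-free prediction sets. *JASA*, 108, 2013.

X. Nguyen, M. J. Wainwright, and M. I. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Transactions on Information Theory*, 56, 2010.

I. Ohn. Coverage and shape of conformal highest-density sets: A minimax theory. arXiv:2611.11909, 2026.

W. Polonik. Measuring mass concentrations and estimating density contour clusters: An excess mass approach. *Annals of Statistics*, 23, 1995.

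M. Sadinle, J. Lei, and L. Wasserman. Least ambiguous set-valued classifiers with bounded error levels. *JASA*, 114, 2019.

D. Stutz, K. Dvijotham, A. T. Cemgil, and A. Doucet. Learning optimal conformal classifiers. In *ICLR*, 2022.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

V. Vovk, I. Nouretdinov, V. Fedorova, I. Petej, and A. Gammerman. Criteria of efficiency for conformal prediction. arXiv:1603.04416, 2016.

V. Vovk, A. Gammerman, and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2nd edition, 2022.

Z. Yang, V. Eminyan, R. Schlüter, and H. Ney. Refined statistical bounds for classification error mismatches with constrained Bayes error. arXiv:2409.01309, 2024.

M. Zecchin, S. Park, O. Simeone, and F. Hellström. Generalization and informativeness of conformal prediction. In *ISIT*, 2024.

K. Zhang and S. Bates. Conformal prediction sets quantify information gain: A theoretical perspective. arXiv:2610.08785, 2026.

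## A RELATED WORK

**Plug-in prediction sets.** Lei et al. (2013) and Sadinle et al. (2019) prove convergence to the oracle set under regularity conditions near the threshold. Ohn (2026) develops a minimax theory for conditional highest-density sets, including bounds from integrated estimation error, under smoothness and margin assumptions. Those assumptions permit faster rates than are possible in our setting. The oracle size curve used in Theorem 2 is the optimal mass-volume curve of Clémençon & Thomas (2018).

**Information and set size.** Correia et al. (2024) bound conditional entropy from above in terms of set size and coverage. Zecchin et al. (2024) bound expected size through the generalization error of the predictor. Zhang & Bates (2026) relate reductions in set size to generalized mutual information, with a model error term evaluated at the calibrated threshold. Our bounds are in terms of excess loss and do not involve that threshold.

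**Surrogate losses.** Yang et al. (2024) sharpen the transfer from KL divergence to classification error when the Bayes error is small. The oracle size plays a similar role in Theorem 1. Foster & Krishnamurthy (2021) show that log loss gives small-cost guarantees in cost-sensitive classification where least squares does not. Theorem 4 is a separation in the same spirit.

**Techniques.** Bounding a divergence from below with a test function is standard (see Nguyen et al., 2010). Our contribution is the choice of test functions, the pointwise comparison in Lemma 2, and the matching examples. The first bound in (4) has the shape of the inequality of Bretagnolle & Huber (1979), with the divergence divided by $\alpha$. Appendix D uses the classical Hellinger analysis of maximum likelihood, the excess mass identity (Polonik, 1995; Ohn, 2026), and Assouad's method (see Tsybakov, 2009).

## B DEFERRED RESULTS AND PROOFS FROM SECTION 3

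### B.1 The exact reduction

We first show that any smaller valid rule yields a post-processing, of the form defined in Section 4, that lowers the loss.

**Lemma 1.** *In classification, let $h'$ be a rule with $\mathsf{mis}(h')\le\alpha$ and $t=\mathsf{size}(h')<s=\mathsf{size}_\alpha(q)$. Let $0\le o\le\int h_qh'$. Then*

$$\sup_{a,b\ge0}\big[R_{\mathsf{Brier}}(q)-R_{\mathsf{Brier}}(q^{\mathsf{Brier}}_{a,b})\big]\ge\alpha^2\Lambda^{\mathsf{Brier}}_o(t,s).$$

*If $R_{\mathsf{log}}(q)<\infty$, then also*

$$\sup_{a,b\ge0}\big[R_{\mathsf{log}}(q)-R_{\mathsf{log}}(q^{\mathsf{log}}_{a,b})\big]\ge\alpha\,\Lambda^{\mathsf{log}}_o(t,s).$$

*Proof.* Since $0<\alpha<1$, we have $t>0$ and $s<K$. We may assume $o<t$, because the case $o=t$ follows by continuity. Put $g=1-h_q$ and $g'=1-h'$, and define

$$\bar s=K-s,\quad \bar t=K-t,\quad i=t-o,\quad j=s-o,\quad M=K-o,\quad c=M-i-j.$$

The number $c$ may be negative. We have

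$$\int g=\bar s=i+c,\qquad \int g'=\bar t=j+c,\qquad \int gg'\ge c,\qquad \bar s\bar t=ij+Mc.\tag{5}$$

Let $\tau$ be the threshold of $h_q$. Suppose that a bounded function $\psi$ is nonnegative where $g=1$ and nonpositive where $g=0$. Then $(q-\tau)\psi\le0$ pointwise, so

$$\int q\psi\le\tau\int\psi.\tag{6}$$

*Brier loss.* Take $\psi=g/\bar s-g'/\bar t$. It has the required signs because $\bar s<\bar t$, and $\int\psi=0$. Thus $\int q\psi\le0$, and

$$\int(p-q)\psi\ge\frac\alpha{\bar s}-\frac\alpha{\bar t}=\frac{\alpha(s-t)}{\bar s\bar t}.\tag{7}$$

Using $g^2\le g$, $(g')^2\le g'$ and (5),

$$\int\psi^2\le\frac1{\bar s}+\frac1{\bar t}-\frac{2c}{\bar s\bar t}=\frac{i+j}{\bar s\bar t}.$$

Adding a constant to every coordinate does not change $\Pi$. Hence $\Pi(q+\lambda\psi)$ has the form $q^{\mathsf{Brier}}_{a,b}$ for $\lambda\ge0$. Projection does not increase the distance to $p$, so this post-processing lowers the risk by at least

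$$2\lambda\int(p-q)\psi-\lambda^2\int\psi^2.$$

At $\lambda=\alpha(s-t)/(i+j)$, this is at least $\alpha^2(s-t)^2/((i+j)\bar s\bar t)$, as claimed.

*Log loss.* Let $\phi$ be bounded above and away from zero. By $\log z\le z-1$, replacing $q$ with the normalization of $q\phi$ lowers the risk by

$$\int p\log\phi-\mathbb E\log\sum_yq(X,y)\phi(X,y)\ \ge\ \int p\log\phi-\int q(\phi-1).\tag{8}$$

Set

$$r=\frac M{\sqrt{ij}+\sqrt{\bar s\bar t}},\qquad u=r\sqrt{j/i},\qquad v=r\sqrt{i/j},\qquad \phi=u^gv^{g'}.$$

Since $i+\bar t=j+\bar s=M$, Cauchy–Schwarz gives $r\ge1$. Therefore $u>1$ and $uv=r^2\ge1$. Also $v<1$, because

$$\sqrt{j/i}\,\big(\sqrt{ij}+\sqrt{\bar s\bar t}\big)>j+\bar s=M.$$

So $\phi$ produces $q^{\mathsf{log}}_{a,b}$ with $a=\log u$ and $b=-\log v$, and $\phi-1$ has the signs required for (6). By (5),

$$ui=vj=r\sqrt{ij},\qquad r^2c=r\big(\sqrt{\bar s\bar t}-\sqrt{ij}\big),\qquad ui+vj+r^2c=M.\tag{9}$$

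Convexity gives $u^g\le1+(u-1)g$ and $v^{g'}\le1+(v-1)g'$. Since $(u-1)(v-1)<0$, it follows that

$$\int(\phi-1)\le(u-1)\bar s+(v-1)\bar t+(u-1)(v-1)c=ui+vj+r^2c-M=0.$$

By (6), $\int q(\phi-1)\le0$. The improvement (8) is therefore at least

$$\alpha\log u+\mathsf{mis}(h')\log v\ge\alpha\log(uv)=2\alpha\log r.\qquad\square$$

*Proof of Theorem 1.* Apply Lemma 1 with $h'=h_\star$. No post-processing has smaller risk than $p$, so each supremum is at most the corresponding regret. If $R_{\mathsf{log}}(q)=\infty$, the log loss claim is trivial. $\square$

Inequality (7) also recovers the $\ell_1$ theorem of Anonymous (2027). Indeed, $|\psi|\le1/\bar s$ gives $\alpha(s-t)\le\bar t\,\|q-p\|_1$.

*Proof of Corollary 1.* Write $t=s^\star$, and assume $s>t$, since otherwise there is nothing to prove. Let $s=K\sin^2\theta$ and $t=K\sin^2\theta'$ with $0<\theta'<\theta<\pi/2$. Then $\Lambda^{\mathsf{log}}_0(t,s)=-\log\cos^2(\theta-\theta')$, so Theorem 1 gives

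$$\sin^2(\theta-\theta')\le1-e^{-\mathsf{Reg}_{\mathsf{log}}(q)/\alpha}\le\mathsf{Reg}_{\mathsf{log}}(q)/\alpha.$$

The two log loss bounds follow from

$$s-t=K\sin(\theta+\theta')\sin(\theta-\theta'),\qquad \sin\theta\le\sin\theta'+\sin(\theta-\theta').$$

For Brier loss, the numbers $s+t$, $K-s$ and $K-t$ sum to $2K$. Their product is thus at most $(2K/3)^3$, which gives (4). Finally,

$$(\sqrt s-\sqrt t)^2\le\frac{(s-t)^2}{s+t}\le K^2\Lambda^{\mathsf{Brier}}_0(t,s),$$

which gives (2). $\square$

### B.2 The dimension-free reduction

Each of our three discrepancies equals $\int d(p,q)$, where $d(z,w)$ is one of

$$z\log(z/w)-z+w,\qquad(\sqrt z-\sqrt w)^2,\qquad(z-w)^2.$$

In each case $d\ge0$ and $d(z,z)=0$. Moreover, $d$ is convex in $z$, and it increases as $w$ moves away from $z$.

Let $s=\mathsf{size}_\alpha(q)$, $g=1-h_q$ and $g_\star=1-h_\star$. When the threshold $\tau$ of $h_q$ is positive, we have $s\le1/\tau<\infty$, and we define

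$$d_+(z)=d(\max\{z,\tau\},\tau),\qquad d_-(z)=d(\min\{z,\tau\},\tau).$$

The function $d_+$ is convex.

A predictor with large sets incurs loss in two ways: it ranks labels wrongly, and its threshold may be too low. The next lemma shows that these costs add, even though they may arise at the same points.

**Lemma 2.** *Suppose $\tau>0$. Let $\kappa_0\ge0$ and $c_1,c_2\in\mathbb R$ satisfy*

$$d(z,\tau)\ge\max\{\kappa_0z-c_1,\ c_2-\kappa_0z\}\qquad\text{for all }z\ge0.\tag{10}$$

*Then*

$$\int d(p,q)\ge c_2s-c_1s^\star+\int g_\star d_+(p).$$

*Proof.* Taking $z=\tau$ in (10) gives $c_2\le\kappa_0\tau\le c_1$. Applying (10) at $\max\{z,\tau\}$ and at $\min\{z,\tau\}$ gives

$$d_+(z)\ge\kappa_0z-c_1,\qquad d_-(z)\ge c_2-\kappa_0z.$$

Hence $\kappa=\inf_{z\ge\tau_\star}(d_+(z)+c_1)/z$ is finite and at least $\kappa_0$. We claim that

$$d_+(z)\ge\kappa z-c_1\quad(z\ge\tau_\star),\qquad d_-(z)-d_+(z)\ge c_2-\kappa z\quad(z\le\tau_\star).\tag{11}$$

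The first inequality is the definition of $\kappa$. The second holds when $z\le\tau$, because then $d_+(z)=0$ and $\kappa\ge\kappa_0$.

It remains to treat $\tau<z\le\tau_\star$. Fix $z'\ge\tau_\star$ and let $\kappa'=(d_+(z')+c_1)/z'\ge\kappa_0$. The convex function $w\mapsto d_+(w)+c_2-\kappa'w$ equals $c_2-\kappa'\tau\le0$ at $\tau$, and it equals $c_2-c_1\le0$ at $z'$. It is therefore nonpositive at $z$. Taking the infimum over $z'$ proves (11).

Where $g>0$ we have $q\le\tau$, so $d(p,q)\ge d_+(p)$. Where $h_q>0$ we have $q\ge\tau$, so $d(p,q)\ge d_-(p)$. Thus

$$d(p,q)\ge g\,d_+(p)+h_q\,d_-(p).$$

Note that $g-g_\star=gh_\star-h_qg_\star$. Also, $p\ge\tau_\star$ where $h_\star>0$, and $p\le\tau_\star$ where $g_\star>0$. By (11),

$$\begin{aligned}d(p,q)-g_\star d_+(p)&\ge gh_\star\,d_+(p)+h_qg_\star\big(d_-(p)-d_+(p)\big)\\&\ge gh_\star(\kappa p-c_1)+h_qg_\star(c_2-\kappa p).\end{aligned}$$

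The last expression is integrable. Its terms in $\kappa$ integrate to $\kappa\int p(g-g_\star)=0$. With $o=\int h_qh_\star$, the other terms integrate to

$$c_2(s-o)-c_1(s^\star-o)\ge c_2s-c_1s^\star.\qquad\square$$

*Proof of Theorem 2.* Let $\chi$ be the oracle rule at level $\beta$ minus the oracle rule at level $\alpha$. Then $0\le\chi\le g_\star$, $\int\chi=W$ and $\int\chi p=\gamma$. In particular, $W>0$.

Suppose first that $\tau=0$. Then $q=0$ wherever $g>0$, so $\mathsf{Reg}_{\mathsf{log}}(q)=\infty$ and $\mathsf H^2(q)\ge\alpha\ge\gamma$. Since $(g-g_\star)p(p-\tau_\star)\ge0$ and $\int p(g-g_\star)=0$, we also have

$$\mathsf{Reg}_{\mathsf{Brier}}(q)\ge\int gp^2\ge\int g_\star p^2\ge\int\chi p^2\ge\gamma^2/W.$$

All three claims are vacuous in this case.

Now let $\tau>0$. Lemma 2 and Jensen's inequality give

$$\int d(p,q)\ge c_2s-c_1s^\star+W\,d_+(\gamma/W).\tag{12}$$

In each case below, $c_2s-c_1s^\star$ is nondecreasing in $\tau$, and the last term of (12) vanishes for $\tau\ge\gamma/W$. It therefore suffices to minimize the right side over $0<\tau\le\gamma/W$.

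(a) For every $w>0$ we have $d(z,\tau)\ge z\log w-\tau(w-1)$. Use this at $w=u$ and $w=1/u$, where $u=\sqrt{s/s^\star}\ge1$. Then (10) holds with

$$\kappa_0=\log u,\qquad c_1=\tau(u-1),\qquad c_2=\tau(1-1/u),$$

and $c_2s-c_1s^\star=\tau\Gamma$. Hence

$$\mathsf{Reg}_{\mathsf{log}}(q)\ge\inf_{\tau>0}\Big\{\tau(\Gamma+W)+\gamma\log\frac\gamma{\tau W}-\gamma\Big\}=\gamma\log\Big(1+\frac\Gamma W\Big).$$

(b) For every $w>0$, the AM–GM inequality gives $d(z,\tau)\ge(1-1/w)z-\tau(w-1)$. Use this at $w=1/(1\mp\lambda)$, where $\lambda=(\sqrt s-\sqrt{s^\star})/(\sqrt s+\sqrt{s^\star})$. Then (10) holds with

$$\kappa_0=\lambda,\qquad c_1=\frac{\tau\lambda}{1-\lambda},\qquad c_2=\frac{\tau\lambda}{1+\lambda},$$

and $c_2s-c_1s^\star=\tau\Gamma/2$. Hence

$$\mathsf H^2(q)\ge\inf_{\tau>0}\Big\{\frac{\tau\Gamma}2+\big(\sqrt\gamma-\sqrt{\tau W}\big)^2\Big\}=\frac{\gamma\Gamma}{2W+\Gamma}.$$

(c) Let $\lambda=(s-s^\star)/(s+s^\star)$. Since $(z-\tau)^2\ge\pm2\lambda\tau(z-\tau)-\lambda^2\tau^2$, condition (10) holds with

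$$\kappa_0=2\lambda\tau,\qquad c_1=\tau^2(2\lambda+\lambda^2),\qquad c_2=\tau^2(2\lambda-\lambda^2).$$

Here $c_2s-c_1s^\star=\tau^2(s-s^\star)^2/(s+s^\star)\ge\tau^2\Gamma$. Hence

$$\mathsf{Reg}_{\mathsf{Brier}}(q)\ge\inf_{\tau>0}\Big\{\tau^2\Gamma+\frac{(\gamma-\tau W)^2}W\Big\}=\frac{\gamma^2\Gamma}{W(W+\Gamma)}.$$

Solving each inequality for $\Gamma$ completes the proof. $\square$

### B.3 Tightness

In the examples below, $\mathcal X$ is a single point. The predictor flattens $p$ over several blocks of labels and then breaks the tie in the wrong direction. The flattening idea also underlies the two-block example of Anonymous (2027, Proposition 3). We add a third block and choose the masses to match the test functions above.

**Proposition 1.** *Let $1\le o<t<s$ be integers with $s+t-o\le K$, and let $0<\alpha\le1/(o+2)$. For each of the two losses, there are a distribution with $\mathsf{size}^\star_\alpha=t$ and predictors $q_\xi$ with $\mathsf{size}_\alpha(q_\xi)=s$ and $\int h_{q_\xi}h_\star=o$, whose regret tends to the lower bound of Theorem 1 as $\xi\downarrow0$.*

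*Proof.* Use the notation of Lemma 1, where now $c\ge0$. Split $[K]$ into blocks $A,B,C,E$ of sizes $i,j,c,o$. We assign probabilities $p_A>p_C>p_B>0$ to each label of the first three blocks, and choose $\tau$, so that

$$p(A\cup C)=p(B\cup C)=\alpha,\qquad p(A\cup B\cup C)=M\tau.\tag{13}$$

For log loss, take $\tau=\alpha/(r\sqrt{\bar s\bar t})$ and $(p_A,p_B,p_C)=\tau(u,v,uv)$. Then (13) follows from (9).

For Brier loss, take $p=\tau+\lambda\psi$ on $A\cup B\cup C$, where

$$\psi=\frac{\mathbb I_{A\cup C}}{\bar s}-\frac{\mathbb I_{B\cup C}}{\bar t},\qquad\lambda=\frac{\alpha(j-i)}{i+j},\qquad\tau=\frac{\alpha\,(2ij+c(i+j))}{(i+j)\bar s\bar t}.$$

Then $p_B=\alpha i(i+j+2c)/((i+j)\bar s\bar t)>0$. Condition (13) follows from $\int\psi=0$ and the identities

$$\tau\bar s+\lambda j/\bar t=\tau\bar t-\lambda i/\bar s=\alpha.$$

In both cases, spread the remaining mass evenly over $E$. Each label of $E$ then has probability at least $(1-2\alpha)/o\ge\alpha$, so the oracle set is $E\cup A$. Also $\tau\le2\alpha/M<\alpha$, because $M\ge3$.

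Let $q_\xi$ equal $p$ on $E$, $\tau+\xi/j$ on $B$, and $\tau-\xi/\bar s$ on $A\cup C$. For small $\xi>0$, this is a predictor whose calibrated set is $E\cup B$. As $\xi\downarrow0$, the log loss regret in the first construction tends to $\alpha\log u+\alpha\log v=\alpha\Lambda^{\mathsf{log}}_o(t,s)$. The Brier regret in the second tends to $\lambda^2\int\psi^2=\alpha^2\Lambda^{\mathsf{Brier}}_o(t,s)$. $\square$

Taking $o=1$ and $\alpha\le1/3$ proves the three claims about classification made in Section 3.

1. *The log loss bound in (4).* Fix $\varepsilon>0$, and let $\omega=\sqrt{1-e^{-\varepsilon/\alpha}}$ and $M=K-1$. If $M\omega>2$, let $\Delta$ be the largest integer strictly below $M\omega$ with the parity of $M$. Take $i=(M-\Delta)/2$ and $j=(M+\Delta)/2$. The limiting regret is $-\alpha\log(1-\Delta^2/M^2)<\varepsilon$, and the excess size is $\Delta\ge M\omega-2$. If $M\omega\le2$, then $K\omega-3\le0$. In either case,
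$$K\omega-3\ \le\ \sup_{D,\,q}\{\mathsf{SSR}_\alpha(q):\mathsf{Reg}_{\mathsf{log}}(q)\le\varepsilon\}\ \le\ K\omega.$$

2. *The Brier constant in (4).* Take $t=\lfloor K/3\rfloor$ and $s=t+1$. Then $(s+t-2)(K-s)(K-t)\sim(2K/3)^3$ as $K\to\infty$.

3. *No bound in terms of $s^\star$ alone.* Take $t=2$ and $s=\lfloor\eta K\rfloor$ for a fixed small $\eta>0$. As $K\to\infty$, the size diverges while the limiting log loss regret tends to $-\alpha\log(1-\eta)$.

**Proposition 2.** *Let $0<\beta<\alpha\le1/2$ and $t,W,\varepsilon>0$. Put $\gamma=\alpha-\beta$, $r=e^{\varepsilon/\gamma}$ and $s=(\sqrt t+\sqrt{W(r-1)})^2$. Suppose that*

$$r<\sqrt{s/t},\qquad\gamma\sqrt{st}<\beta rW.$$

*For $\mathcal Y=\mathbb R$ with Lebesgue measure and every small $\xi>0$, there are $D$ and $q$ with*

$$\mathsf{size}^\star_\beta-\mathsf{size}^\star_\alpha=W,\quad\mathsf{size}^\star_\alpha=t+\xi,\quad\mathsf{size}_\alpha(q)=s+\xi,\quad\mathsf{Reg}_{\mathsf{log}}(q)\le\varepsilon+\xi.$$

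For any $W$ and $\varepsilon$, the two conditions hold once $t$ is small. So Theorem 2(a) is sharp at every regret level.

*Proof.* Let $u=\sqrt{s/t}$, $\tau=\gamma/(rW)$ and $a=\tau\sqrt{st}<\beta$. Let $p$ be supported on five disjoint intervals, and constant on each:

| Interval | Length | Density | Mass |
|---|---|---|---|
| $E$ | $\xi$ | $(1-\alpha-a)/\xi$ | $1-\alpha-a$ |
| $A$ | $t$ | $u\tau$ | $a$ |
| $C$ | $W$ | $r\tau$ | $\gamma$ |
| $B$ | $s$ | $\tau/u$ | $a$ |
| $T$ | $(\beta-a)u/\tau$ | $\tau/u$ | $\beta-a$ |

For small $\xi$, the oracle set is $E\cup A$ at level $\alpha$ and $E\cup A\cup C$ at level $\beta$.

Let $q_0$ equal $\tau$ on $A\cup B\cup C$ and equal $p$ elsewhere. It is a density because $t+s+W=2\sqrt{st}+rW$. Its regret is $a\log u-a\log u+\gamma\log r=\varepsilon$. Form $q$ by moving a sufficiently small amount of mass uniformly from $A\cup C$ to $B$. The calibrated set of $q$ is $E\cup B$, and its regret is at most $\varepsilon+\xi$. $\square$

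### B.4 Finite-sample calibration

Fix $q$ and draw $n$ i.i.d. calibration examples. Attach an independent uniform variable to each of them and to the test point. Order the pairs $(q(X_i,Y_i),U_i)$ lexicographically. Split conformal prediction includes $y$ when $(q(x,y),U)$ is at least the $\lfloor(n+1)\alpha\rfloor$-th smallest calibration pair. By exchangeability, the resulting rule $\hat h$ satisfies $\mathbb E\,\mathsf{mis}(\hat h)\le\alpha$.

**Theorem 5.** *Let $\delta\in(0,1)$ and $\xi=\sqrt{2\alpha\log(1/\delta)/n}+1/n$. On any label space, suppose that $\xi\le\alpha/4$ and $\mathsf H^2(q)\le\alpha/8$. Then with probability at least $1-\delta$,*

$$\mathsf{size}(\hat h)-s^\star\le8\sqrt{\frac{s^\star W_\alpha\mathsf H^2(q)}\alpha}+\frac{32W_\alpha\mathsf H^2(q)}\alpha+\frac{4W_\alpha\xi}\alpha.$$

For fixed $\delta$, the calibration term has order $W_\alpha/\sqrt{\alpha n}$. The corresponding term in Anonymous (2027, Theorem 3) has order $K/(\alpha\sqrt n)$.

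*Proof.* Let $h'$ be the calibrated rule of $q$ at level $\alpha'=\alpha-\xi$. It excludes an initial segment of the lexicographic order. The number $Z$ of calibration pairs in that segment is $\mathrm{Bin}(n,\alpha')$. With $a=\alpha-1/n$, the Chernoff bound gives

$$\mathbb P\big[Z\ge\lfloor(n+1)\alpha\rfloor\big]\le\mathbb P[Z\ge na]\le\exp\Big(-\frac{n(a-\alpha')^2}{2a}\Big)\le\delta.$$

Outside this event, $\hat h\le h'$.

By convexity, $\mathsf{size}^\star_{\alpha'}\le s^\star+z$, where $z=2W_\alpha\xi/\alpha$. Apply Theorem 2(b) at level $\alpha'$ with $\beta=\alpha/2$. Here $\gamma\ge\alpha/4$ and $W\le W_\alpha$, so $\Gamma\le G:=16W_\alpha\mathsf H^2(q)/\alpha$. Therefore

$$\mathsf{size}(h')\le\big(\sqrt{s^\star+z}+\sqrt G\big)^2\le s^\star+2\sqrt{s^\star G}+2G+2z.\qquad\square$$

## C DEFERRED PROOFS FROM SECTION 4

*Proof of Theorem 3.* Let $s=\mathsf{size}_\alpha(q)$, and fix $h'\in\mathcal H$ with size $t$. If $t<s$, Lemma 1 gives $\varepsilon\ge\alpha\Lambda^{\mathsf{log}}_0(t,s)$ or $\varepsilon\ge\alpha^2\Lambda^{\mathsf{Brier}}_0(t,s)$, according to the loss. The proof of Corollary 1 uses only these inequalities, so its conclusions hold with $t$ and $\varepsilon$. They are trivial if $t\ge s$. Let $t$ tend to $\mathsf{size}_{\mathcal H}$. $\square$

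*Proof of Corollary 2.* Again fix $h'$ with size $t<s$. Use $g,g',\bar s,\bar t$ and $\psi=g/\bar s-g'/\bar t$ from Lemma 1, and recall that $\int q\psi\le0$. Put

$$\Delta=s-t,\qquad u=1+\frac\Delta{2\bar s}=\frac{\bar s+\bar t}{2\bar s},\qquad v=1-\frac\Delta{2\bar t}=\frac{\bar s+\bar t}{2\bar t}.$$

Apply (8) to $\phi=u^g$ and to $\phi=v^{g'}$. Each is a post-processing with $ab=0$. Adding the two inequalities, and using the convexity bounds on $u^g$ and $v^{g'}$, gives

$$2\varepsilon\ge\alpha\log(uv)-\frac\Delta2\int q\psi\ge-\alpha\log\Big(1-\frac{\Delta^2}{(\bar s+\bar t)^2}\Big).$$

Thus $\Delta\le\omega(\bar s+\bar t)=\omega(2\bar t-\Delta)$, that is, $s-t\le(K-t)\,2\omega/(1+\omega)$. This also holds when $t\ge s$. Let $t$ tend to $\mathsf{size}_{\mathcal H}$. $\square$

## D DEFERRED PROOF FROM SECTION 5

*Proof of Theorem 4.*

**Step 1: The upper bound.** For each $q\in\mathcal F$, apply Markov's inequality to the square root of the likelihood ratio. The probability that $q$ has likelihood at least that of $p$ is at most

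$$\Big(\int\sqrt{pq}\Big)^N\le e^{-N\mathsf H^2(q)/2}.$$

Hence $\mathbb P[\mathsf H^2(\hat q)>z]\le|\mathcal F|e^{-Nz/2}$, and $\mathbb E\,\mathsf H^2(\hat q)\le2\log(e|\mathcal F|)/N$.

Next, every predictor satisfies $\Gamma\le4K\mathsf H^2/\alpha$. If $\mathsf H^2\le\alpha/2$, this follows from Theorem 2(b) with $\beta=0$. Otherwise it follows from $\Gamma\le K$. So $\mathbb E\,\Gamma\le G$. Since $\mathsf{SSR}_\alpha=2\sqrt{s^\star\Gamma}+\Gamma$, Jensen's inequality proves (a).

**Step 2: A hard family.** Let $X$ be uniform on $[m]$, and let $\eta\in(0,1/2]$. Call two labels *heavy*. Among the other $M=K-2$ labels, choose $k$ disjoint ordered pairs. Since $k\le M/3$ and $M\ge3K/5$,

$$\tau:=\frac\alpha{M-k(1+\eta)}\le\frac{2\alpha}M\le\frac{10\alpha}{3K}.\tag{14}$$

For $\theta\in\{\pm1\}^m$, define $p_\theta(x,\cdot)$ as follows.

- The two labels of each pair have probabilities $\tau(1+\eta\theta_x)$ and $\tau(1-\eta\theta_x)$.
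- Each heavy label has probability $(1-M\tau)/2\ge1/4>\tau$.
- Every other label has probability $\tau$.

The oracle rule is $\mathbb I(p_\theta>\tau)$. It has miscoverage $\alpha$ and size $k+2$. Under $p_\theta$, every rule $h$ satisfies

$$\mathsf{size}(h)-(k+2)=\int|h-h_\star|\,\Big|1-\frac{p_\theta}\tau\Big|+\frac{\alpha-\mathsf{mis}(h)}\tau.\tag{15}$$

Say that a score *misranks* a pair at $x$ if the more probable label scores no higher than the other. If $h$ is a nondecreasing function of the score, each misranked pair contributes at least $\eta/m$ to the integral in (15).

**Step 3: The minimax lower bound.** For both kinds of procedure, the final rule is a nondecreasing function of a score computed from the sample. For the second kind, the score is $\hat h$ itself. In both cases, the last term of (15) has nonnegative expectation.

Take $\eta^2=\min\{1/4,\ mK/(30Nk\alpha)\}$. If $\theta$ and $\theta'$ differ only at $x$, the KL divergence between their $N$-sample laws is

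$$\frac Nm\,2k\tau\eta\log\frac{1+\eta}{1-\eta}\le\frac{4\log3\cdot Nk\tau\eta^2}m\le\frac{15Nk\alpha\eta^2}{mK}\le\frac12.$$

By Pinsker's inequality, their total variation distance is at most $1/2$. Every score misranks a given pair at $x$ under at least one of $\theta$ and $\theta'$. The two misranking probabilities therefore sum to at least $1/2$.

Averaged over uniform $\theta$, each of the $km$ pairs is thus misranked with probability at least $1/4$. By (15), the average excess size is at least $k\eta/4$. Since $4\sqrt{30}<22$, this proves (b).

**Step 4: Brier loss minimization.** Let $m=1$ and $N\ge16$, and put

$$\zeta=N^{-1/2},\qquad\eta=\min\Big\{\frac12,\ \frac{3K}{20\alpha\sqrt{kN}}\Big\}.$$

The truth is $p=p_{+1}$. Form $q$ from $p_{-1}$ by moving mass $\zeta$ from one heavy label to the other, and take the class $\{p,q\}$. The predictor $q$ misranks all $k$ pairs, so (15) gives $\mathsf{SSR}_\alpha(q)\ge k\eta$.

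Let $w=q-p$. By (14), its entries on paired labels have magnitude $2\tau\eta\le\zeta/\sqrt k$. Hence $\|w\|_\infty=\zeta$ and $\|w\|_2^2\le4/N$. The variables $Z_i=w(Y_i)/\zeta$ lie in $[-1,1]$. They take each of the values $\pm1$ with probability at least $1/4$, so their variance is at least $1/2$.

The empirical Brier loss of $q$ minus that of $p$ equals

$$\|w\|_2^2-\frac{2\zeta}N\sum_{i=1}^N(Z_i-\mathbb EZ_i).$$

This is negative whenever $N^{-1/2}\sum_i(Z_i-\mathbb EZ_i)>2$. By the Berry–Esseen theorem, that event has probability at least $1-\Phi(2\sqrt2)-C/\sqrt N$, where $\Phi$ is the standard normal distribution function and $C$ is universal.

For $N\ge N_0$, Brier loss minimization therefore selects $q$ with probability bounded below by a universal constant. Since

$$k\eta\ge\frac3{20}\min\Big\{k,\frac K\alpha\sqrt{\frac kN}\Big\},$$

this proves (c). $\square$
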